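\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{Asymptotically optimal contraction of Smith tensors\\
via linear-size programs for M\"obius inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Smith tensor $A$ of dimension $n$ and order $d$ has the greatest common divisors of its indices as its entries. Hakula, Ilmonen, and Kaarnioja gave a tensor-train decomposition of $A$ with about $n\ln n$ nonzero elements per core and used it to evaluate the contraction $Ax^{d-1}$, the main step of the power method. We determine the number of arithmetic operations needed for this contraction up to an absolute constant factor: it is $\Theta(n\ln d)$ for all $n,d\geq 2$. The upper bound follows from our main theorem, which states that the $n$ divisor sums of an arbitrary vector of length $n$, and likewise its M\"obius inverse, can be computed with $\mathcal O(n)$ additions and subtractions. This improves on the $n\ln\ln n+\mathcal O(n)$ additions of the sieve of Eratosthenes, which are optimal when subtraction is not allowed. The saving comes from cancellation along a graph of large girth. We also show that the interior cores of the known tensor-train decomposition have exactly the least possible number of nonzero elements. The improvement is asymptotic and takes effect only for extremely large $n$.
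\end{abstract}

\section{Introduction}\label{intro}

The question studied in this paper comes from numerical multilinear algebra, and its answer draws on elementary number theory, graph theory, and algebraic complexity.

Iterative methods for tensor eigenvalue problems access a tensor $A$ of dimension $n$ and order $d$ through contractions such as $Ax^{d-1}$. For a general tensor, a contraction involves all $n^d$ entries. For a structured tensor it can be far cheaper, and the usual way to exploit the structure is to find a sparse or low-rank decomposition, for instance in the tensor-train (TT) format~\cite{Osel}.

The Smith tensor extends the GCD matrix studied by Smith~\cite{Smith} in 1876. Ilmonen~\cite{Ilmonen} found a canonical decomposition for this and other meet tensors. Hakula, Ilmonen, and Kaarnioja~\cite{HIK} turned it into a TT decomposition whose cores have $n\ln n+\mathcal O(n)$ nonzero elements and do not depend on $d$, and they used it to compute extremal eigenvalues. With repeated squaring, their formula evaluates $Ax^{d-1}$ in $\mathcal O(n\ln n+n\ln d)$ operations. The first term is the cost of multiplying a vector by the $n\times n$ divisibility matrix $E$ and by its transpose.

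Multiplication by $E$ is the zeta transform of the poset $(\{1,\ldots,n\},|)$, and multiplication by $E^{-1}$ is classical M\"obius inversion. Treating one prime at a time, as in the sieve of Eratosthenes, performs either transform with one operation per edge of the Hasse diagram, that is, with $n\ln\ln n+\mathcal O(n)$ operations. Kennes~\cite{Kennes} proved that on a lattice one operation per edge is necessary if only additions are used. Kaski, Kohonen, and Westerb\"ack~\cite{KKW}, building on Bj\"orklund et al.~\cite{BHKKNP}, attained one operation per edge on a large class of posets. Recently Perles and Weinstein~\cite{PW} used cancellation to speed up the transform on subspace lattices. Gashkov and Sergeev~\cite{GS} showed that the Smith matrix requires $(1+o(1))n\log_2n$ additions in a model without subtractions or scalar multiplications. Linear sieves~\cite{GM} tabulate multiplicative functions in linear time, but they do not transform arbitrary vectors. We are not aware of an earlier bound of order $o(n\ln\ln n)$ for $E$, for $E^{-1}$, or for the Smith tensor of any order $d\geq2$.

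In this work, we prove that $E$, $E^{-1}$, and their transposes can be applied with $\mathcal O(n)$ additions and subtractions (Theorem~\ref{main}). It follows that every GCD tensor on $\{1,\ldots,n\}$ can be contracted in $\mathcal O(n\ln d)$ arithmetic operations. For the Smith tensor, Strassen's degree bound gives a lower bound of the same order (Theorem~\ref{tensor}). No such gain is available from sparser interior TT cores, since the count in~\cite{HIK} is exactly optimal for them (Proposition~\ref{ttlower}).

The difficulty is that a typical integer up to $n$ has about $\ln\ln n$ prime factors, each of which contributes a term, while only a bounded number of operations per integer is available on average. We arrange the integers into boxes by exchanging prime factors for nearby primes, and then process many unrelated boxes together. The idea of mixing independent instances of a problem and separating them afterwards goes back to Uhlig~\cite{Uhlig}. Our mixing step uses a code in which every symbol has many disjoint recovery sets, a notion familiar from batch codes and private information retrieval~\cite{FVY,IKOS}. Graphs without short cycles were used to construct batch codes in~\cite{RSDG}.

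\subsection{Outline of the paper}
Section~\ref{prelim} recalls GCD tensors and fixes the model of computation. The algorithm for boxes, which involves no number theory, is given in Section~\ref{boxes} and applied to the divisibility matrix in Section~\ref{divisibility}. Section~\ref{smith} contains the upper and lower bounds for tensors. The paper ends with some open questions.

\section{Notations and preliminaries}\label{prelim}

Throughout, $p$ denotes a prime, $\mu$ the M\"obius function, $\phi$ Euler's totient function, and $\sigma_0$ the number-of-divisors function. Vectors of length $n$ are identified with functions on $\{1,\ldots,n\}$, and $(g*h)(m)=\sum_{q|m}g(q)h(m/q)$ is the Dirichlet convolution. All implied constants are absolute. The only facts about the distribution of primes that we need are Mertens' estimates~\cite[Theorems~427 and~429]{HW}, in the form
\begin{equation}\label{mertens}
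\sum_{p\leq t}\frac1p=\ln\ln t+\mathcal O(1)\quad\text{and}\quad
\prod_{p\leq t}\Big(1+\frac1p\Big)=\mathcal O(\ln t),\qquad t\geq2.
\end{equation}

\subsection{GCD tensors and their contractions}
Let $f$ be a complex-valued function on $\mathbb Z_+$. The order $d$ \emph{GCD tensor} on $\{1,\ldots,n\}$ with respect to $f$ has the entries
\[
A_{i_1,\ldots,i_d}=f(\gcd(i_1,\ldots,i_d)),\quad i_1,\ldots,i_d\in\{1,\ldots,n\}.
\]
The \emph{Smith tensor} is the case $f(m)=m$. Contracting the last $d$, $d-1$, or $d-2$ modes of $A$ against a vector $x$ gives the scalar $Ax^d$, the vector $Ax^{d-1}$, and the matrix $Ax^{d-2}$, respectively. The componentwise power of a vector $y$ is written $y^{[\alpha]}$.

The \emph{divisibility matrix} $E$ is the $n\times n$ matrix with $E_{i,k}=1$ if $k|i$ and $E_{i,k}=0$ otherwise. Thus $Ex=1*x$ and $E^{-1}x=\mu*x$. Put $D_k=(\mu*f)(k)$ and $D={\rm diag}(D_1,\ldots,D_n)$; for the Smith tensor, $D_k=\phi(k)$. Since $f(m)=\sum_{k|m}D_k$, we have the canonical decomposition~\cite{Ilmonen}
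\[
A_{i_1,\ldots,i_d}=\sum_{k=1}^nD_kE_{i_1,k}\cdots E_{i_d,k}.
\]
With $y=E^\top x$, it gives
\begin{equation}\label{contractions}
Ax^d=\sum_{k=1}^nD_ky_k^d,\qquad Ax^{d-1}=EDy^{[d-1]},\qquad
Ax^{d-2}=ED\,{\rm diag}(y^{[d-2]})E^\top.
\end{equation}

A \emph{TT decomposition} of $A$ is a representation $A_{i_1,\ldots,i_d}=G_1(i_1)\cdots G_d(i_d)$ by $r_{k-1}\times r_k$ matrices $G_k(i)$, where $r_0=r_d=1$. The family $G_k=(G_k(i))_{i=1}^n$ is a \emph{core}, and it is \emph{interior} if $1<k<d$. The interior cores used in~\cite{HIK} are given by $G_k(i)={\rm diag}(E_{i,1},\ldots,E_{i,n})$, and each has $\sum_{i\leq n}\sigma_0(i)=n\ln n+\mathcal O(n)$ nonzero elements.

\subsection{Straight-line programs}
An \emph{additive program} is a sequence of steps of the form $a\pm b$, where each operand is an input, the constant $0$, or the result of an earlier step. Any of these quantities may be declared an output. Such a program can be run over any abelian group. For an integer matrix $M$, let $L(M)$ be the least number of steps in an additive program for $x\mapsto Mx$. An \emph{arithmetic program} may also use multiplication, division, and complex constants. We use two classical results.

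\begin{theorem}[Transposition principle, cf.~{\cite[Chapter~13]{BCS}}]\label{transposition}
Every $n\times n$ integer matrix $M$ satisfies $L(M^\top)\leq2L(M)+n$.
\end{theorem}

The program for $M^\top$ is obtained in one backward pass. Give every quantity of the original program an accumulator, and add the $n$ new inputs to the accumulators of the old outputs. Then, for each step $c=a\pm b$ in reverse order, add the accumulator of $c$ to that of $a$, and add it to or subtract it from that of $b$.

\begin{theorem}[Degree bound, cf.~\cite{Strassen} and {\cite[Chapter~8]{BCS}}]\label{degree}
If an arithmetic program with $s$ steps computes a polynomial map $\Phi\colon\mathbb C^n\to\mathbb C^n$, then every finite fiber $\Phi^{-1}(b)$ has at most $2^s$ points.
\end{theorem}

\section{Algorithm for sums over boxes}\label{boxes}

Let
\[
N_j=2^{16^j},\quad j\geq1.
\]
A \emph{$k$-box} is a set $B=B_1\times\cdots\times B_k$ with $\#B_j=N_j$. Its \emph{data} are functions $X_1,\ldots,X_k$ on $B$ such that $X_j$ does not depend on the $j$th coordinate. In other words, there is one input for each axis-parallel line. The \emph{box sum} is the function $X_1+\cdots+X_k$, whose value at a point is the sum of the inputs on the $k$ lines through that point. Direct evaluation takes $k-1$ additions per point. When there are enough boxes, the cost per point can be made independent of $k$.

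\begin{theorem}\label{boxtheorem}
Let $k\geq1$, and consider finitely many $k$-boxes, each with its own data, having $M$ points in total. All $M$ values of their box sums can be computed by an additive program with at most $9M+N_k^5$ steps.
\end{theorem}

We first describe the graph on which the boxes will be placed, then the algorithm, and finally count its steps.

\subsection{Disjoint cuts in a graph of large girth}
The following lemma is a standard greedy construction in the spirit of Erd\H os and Sachs~\cite{ES}.

\begin{lemma}\label{girth}
For every $k\geq2$ there is a simple graph with $2\cdot4^k$ vertices, $4^{k+1}$ edges, maximum degree at most $5$, and no cycle of length at most $k$.
\end{lemma}

\begin{proof}
Take a graph on $2\cdot4^k$ vertices that is edge-maximal subject to the last two conditions. If $u$ has degree at most $4$, then every other vertex of degree at most $4$ is within distance $k-1$ of $u$, since otherwise the two could be joined. Hence at most $1+4+\cdots+4^{k-1}<4^k/3$ vertices have degree less than $5$. The graph therefore has more than $\frac52\cdot\frac53\cdot4^k>4^{k+1}$ edges, and we delete the surplus.
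\end{proof}

Fix such a graph and orient each edge $e$ arbitrarily, from $u_e$ to $v_e$. For $1\leq j\leq k$, let $U_j(e)$ be the set of vertices at distance less than $j$ from $u_e$ in the graph with $e$ removed. This set contains $u_e$. It does not contain $v_e$, because there is no cycle of length at most $k$. For edges $e$ and $e'$, define
\[
\varepsilon_j(e,e')=\mathbf 1_{U_j(e)}(u_{e'})-\mathbf 1_{U_j(e)}(v_{e'})
\quad\text{and}\quad
C_j(e)=\{e'\neq e\mid\varepsilon_j(e,e')\neq0\}.
\]
In the graph with $e$ removed, an edge of $C_j(e)$ joins a vertex at distance $j-1$ from $u_e$ to a vertex at distance $j$. Consequently, \emph{the sets $C_1(e),\ldots,C_k(e)$ are pairwise disjoint}. Every vertex has at most four edges leading farther away from $u_e$, so we also have
\begin{equation}\label{cuts}
\varepsilon_j(e,e)=1,\qquad\#U_j(e)\leq\frac{4^j-1}{3},\qquad\#C_j(e)\leq4^j.
\end{equation}

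\subsection{Simultaneous evaluation of a batch of boxes}
Let $k\geq2$, let $\Lambda$ be a set of $4\cdot16^k$ bit positions, and let $\Omega=\{0,1\}^\Lambda$, so that $\#\Omega=N_k^4$. Choose pairwise disjoint subsets of $\Lambda$ as follows: a set $R_j$ of size $16^{j-1}$ for each $j\in\{1,\ldots,k\}$, and a set $K_e$ of size $3k$ for each edge $e$. There is room for them, because $4k\leq4^k$ gives $16^k+3k\cdot4^{k+1}\leq4\cdot16^k$. Choose also nested sets
\[
K_{e,1}\subset K_{e,2}\subset\cdots\subset K_{e,k}=K_e,\qquad\#K_{e,j}=3j.
\]

Fix an edge $e$. Since the sets $C_j(e)$ are pairwise disjoint, so are the $k$ sets $R_j\cup\bigcup_{e'\in C_j(e)}K_{e',j}$. By~\eqref{cuts}, the $j$th of them has at most $16^{j-1}+3j\cdot4^j\leq16^j$ elements. As $16+\cdots+16^k\leq\#\Lambda$, they can be enlarged to pairwise disjoint sets $H_{e,1},\ldots,H_{e,k}\subset\Lambda$ with
\begin{equation}\label{alignment}
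\#H_{e,j}=16^j,\qquad R_j\subset H_{e,j},\qquad K_{e',j}\subset H_{e,j}\quad\text{for all }e'\in C_j(e).
\end{equation}
Fixing the bits outside $H_{e,1}\cup\cdots\cup H_{e,k}$ in all possible ways partitions $\Omega$ into $k$-boxes, the $j$th coordinate being the string of bits in $H_{e,j}$. Each edge thus has its own partition of the same set $\Omega$.

A \emph{batch} is a collection of $k$-boxes with $P=4^{k+1}N_k^4$ points in total. We distribute its boxes evenly among the $4^{k+1}$ edges and identify the boxes given to $e$ with the boxes in the partition belonging to $e$. The data then become functions $X_{e,j}$ on $\Omega$, where $X_{e,j}$ does not depend on the bits in $H_{e,j}$. The task is to evaluate
\[
F_e=X_{e,1}+\cdots+X_{e,k}
\]
on $\Omega$ for every edge $e$.

For vertices $w$, edges $e'$, and $1\leq j\leq k$, define the following functions on $\Omega$:
\[
Z_{w,j}=\sum_{e:\,w\in U_j(e)}X_{e,j},\qquad
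Z_w=\sum_{j=1}^kZ_{w,j},\qquad
Y_{e',j}=\sum_{l=j}^k\ \sum_{e:\,e'\in C_l(e)}\varepsilon_l(e,e')X_{e,l}.
\]
Then $Z_{u_{e'}}-Z_{v_{e'}}=\sum_{e,j}\varepsilon_j(e,e')X_{e,j}$. By~\eqref{cuts}, the terms with $e=e'$ add up to $F_{e'}$, and the others add up to $Y_{e',1}$. Hence
\begin{equation}\label{identity}
F_{e'}=Z_{u_{e'}}-Z_{v_{e'}}-Y_{e',1}.
\end{equation}
The purpose of~\eqref{alignment} is that $Z_{w,j}$ does not depend on the bits in $R_j$ and $Y_{e',j}$ does not depend on the bits in $K_{e',j}$. For the latter, note that $K_{e',j}\subset K_{e',l}\subset H_{e,l}$ for every term $X_{e,l}$ of $Y_{e',j}$. These functions therefore need to be evaluated on only a fraction of $\Omega$.

\begin{algorithm}[Box sums]\label{boxalgorithm}
If $k=1$, return the data. Otherwise, form as many batches as possible, evaluate the remaining boxes directly, and do the following for the batches.
\begin{enumerate}
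\item[\rm(i)] Starting from $Y_{e',k+1}=0$, compute $Y_{e',j}$ from $Y_{e',j+1}$ for $j=k,\ldots,1$, at the points whose bits in $K_{e',j}$ are zero.
\item[\rm(ii)] Compute each $Z_{w,j}$ from its definition, at the points whose bits in $R_j$ are zero.
\item[\rm(iii)] Compute $Z_{w,2}+\cdots+Z_{w,k}$ on $\Omega$, for all vertices and all batches together, by a single recursive call for $(k-1)$-boxes.
\item[\rm(iv)] Add $Z_{w,1}$ to obtain $Z_w$, and compute each $F_{e'}$ by~\eqref{identity}.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{boxtheorem}]
We use induction on $k$. No steps are needed for $k=1$, so let $k\geq2$.

We have $\#R_{j+1}=16^j$, so fixing the bits outside $R_2\cup\cdots\cup R_k$ partitions $\Omega$ into $(k-1)$-boxes. The functions $Z_{w,2},\ldots,Z_{w,k}$ are admissible data for these boxes. Thus stage~(iii) is well defined, and the algorithm is correct by~\eqref{identity}.

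Consider one batch. For each $j$, stage~(i) uses $8^{-j}\#\Omega$ steps for each pair $(e,e')$ with $e'\in C_j(e)$. By~\eqref{cuts}, it uses at most
\[
P\sum_{j=1}^k4^j\,8^{-j}\leq P
\]
steps in all. In the same way, stage~(ii) uses at most
\[
P\sum_{j=1}^k\frac{4^j-1}{3}\,2^{-16^{j-1}}\leq P\sum_{j=1}^k2^{-j}\leq P
\]
steps. The graph has half as many vertices as edges. Hence stage~(iv) uses $P/2+2P$ steps, and the batch passes $P/2$ points to the recursive call.

Summed over all batches, stages~(i), (ii), and~(iv) use at most $9M/2$ steps. By induction, stage~(iii) uses at most $9M/2+N_{k-1}^5$ steps. Fewer than $P$ points lie outside the batches, and they cost at most $k\cdot4^{k+1}N_k^4\leq N_k^5/2$ steps. Since $N_{k-1}^5\leq N_k^5/2$, the total is at most $9M+N_k^5$.
\end{proof}

\section{The divisibility matrix}\label{divisibility}

We now state the main result.

\begin{theorem}\label{main}
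The $n\times n$ divisibility matrix $E$ and the matrices $E^{-1}$, $E^\top$, and $(E^{-1})^\top$ can each be applied to a vector by an additive program with $\mathcal O(n)$ steps.
\end{theorem}

The proof is preceded by a lemma on sums over prime divisors, which is where Theorem~\ref{boxtheorem} enters.

\subsection{Sums over prime divisors}
We partition the primes $p\geq5$ into the sets
\[
I_r=\{p\mid r^2<p<(r+1)^2\},\quad r\geq2,
\]
and write $r(p)=\lfloor\sqrt p\rfloor$. There are $r$ odd integers strictly between $r^2$ and $(r+1)^2$, so
\begin{equation}\label{rho}
\rho_r=\sum_{p\in I_r}\frac1p\leq\frac1r.
\end{equation}

\begin{lemma}\label{primesums}
Given inputs $g_r(b)$ for $2\leq r\leq\sqrt n$ and $1\leq b\leq n/r^2$, the sums
\begin{equation}\label{target}
\sum_{p|m,\ p\geq5}g_{r(p)}(m/p),\quad m\in\{1,\ldots,n\},
\end{equation}
can be computed by an additive program with $\mathcal O(n)$ steps.
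\end{lemma}

\begin{proof}
Set $g_r(b)=0$ for $b>n/r^2$. The terms of~\eqref{target} are indexed by pairs $(m,p)$. We set aside $\mathcal O(n)$ pairs, whose terms are added one at a time, and arrange the others into box sums.

\emph{Blocks and cells.} The \emph{level} of $I_r$, and of each prime in it, is the largest $s\geq1$ with $N_s^5\leq r$, or $0$ if there is no such $s$. If $I_r$ has level $s\geq1$, split it into \emph{blocks} of $N_s$ consecutive primes and a remainder of fewer than $N_s\leq r^{1/5}$ primes. For each $j\in\{1,\ldots,s\}$, split each of these blocks into \emph{$j$-cells} of $N_j$ consecutive primes, which is possible because $N_j$ divides $N_s$. Only finitely many primes have level $0$, and $\sum_rr^{1/5-2}$ converges. Hence the primes that lie in no block have a convergent sum of reciprocals.

Call a prime divisor $p$ of a positive integer $m$ \emph{regular} if $p$ lies in a block and no prime of $I_{r(p)}$ divides $m/p$. By~\eqref{rho}, the number of pairs $(m,p)$ in~\eqref{target} for which $p$ is not regular is at most
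\[
n\sum_{p\text{ in no block}}\frac1p+n\sum_{r\geq2}\rho_r^2=\mathcal O(n).
\]
We set these pairs aside.

\emph{Chains.} Let $\nu_s(m)$ be the number of regular prime divisors of $m$ of level at most $s$, so that $\nu_0(m)=0$, and put
\[
\Delta(m)=\max_{s\geq0}\,(\nu_s(m)-5s)\geq0.
\]
A prime of level at most $s$ is smaller than $N_{s+1}^{10}$. Hence $2^{\nu_s(m)}$ is at most the number of squarefree divisors of $m$ composed of primes below $N_{s+1}^{10}$, and~\eqref{mertens} gives
\[
\sum_{m\leq n}2^{\nu_s(m)}\leq n\prod_{p<N_{s+1}^{10}}\Big(1+\frac1p\Big)=\mathcal O(16^sn).
\]
Since $t\leq2^t$ for all $t$, it follows that
\[
\sum_{m\leq n}\Delta(m)\leq\sum_{s\geq1}32^{-s}\sum_{m\leq n}2^{\nu_s(m)}=\mathcal O(n).
\]
We may therefore also set aside the pairs in which $p$ is one of the $\Delta(m)$ smallest regular prime divisors of $m$.

Let $q_1<q_2<\cdots$ be the remaining regular prime divisors of $m$. If $q_i$ has level $s$, then $\Delta(m)+i\leq\nu_s(m)\leq\Delta(m)+5s$, so $s\geq\lceil i/5\rceil$. For $a\in\{1,\ldots,5\}$, the \emph{$a$th chain} of $m$ is the possibly empty sequence $q_a,q_{a+5},q_{a+10},\ldots$. The $j$th member of a chain has level at least $j$, and so it lies in a $j$-cell. It now suffices to fix $a$ and to compute, for all $m\leq n$ and in $\mathcal O(n)$ steps, the part of~\eqref{target} in which $p$ runs through the $a$th chain of $m$.

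\emph{Boxes.} Suppose that the $a$th chain of $m$ is $\pi_1<\cdots<\pi_k$ with $k\geq1$. Write $m=m_0\pi_1\cdots\pi_k$, let $B_j$ be the $j$-cell containing $\pi_j$, and define
\[
B(m)=\{m_0\pi_1'\cdots\pi_k'\mid\pi_j'\in B_j\text{ for all }j\}.
\]
The cells $B_j$ lie in distinct sets $I_r$, so unique factorization identifies $B(m)$ with the $k$-box $B_1\times\cdots\times B_k$.

Let $m'=m_0\pi_1'\cdots\pi_k'\in B(m)$. The integers $m$ and $m'$ have the same number of prime factors in every $I_r$, counted with multiplicity, and $\pi_j'$ lies in the same block as $\pi_j$. The regular prime divisors of $m'$ are therefore those of $m$ with each $\pi_j$ replaced by $\pi_j'$, and the replacement changes neither their order nor their levels. Thus $\Delta(m')=\Delta(m)$, the $a$th chain of $m'$ is $\pi_1',\ldots,\pi_k'$, and $B(m')=B(m)$. In particular, any two of these boxes are equal or disjoint.

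Put $r_j=r(\pi_j)$. As $r_j\geq N_j^5$, we have
\[
\frac{m'}{m}\leq\prod_{j=1}^k\Big(1+\frac1{r_j}\Big)^2\leq\exp\Big(2\sum_{j\geq1}N_j^{-5}\Big)<2.
\]
Hence the distinct boxes $B(m)$ with $m\leq n$ have at most $2n$ points in total. Every dimension $k$ that occurs among them satisfies $N_k^5\leq r_k\leq\sqrt n$.

On $B(m)$, the function $X_j(m')=g_{r_j}(m'/\pi_j')$ does not depend on $\pi_j'$, and the sum to be computed is $X_1+\cdots+X_k$. We apply Theorem~\ref{boxtheorem} once for each $k$, to all boxes of that dimension. The number of steps is at most
\[
18n+\sum_{k:\,N_k^5\leq\sqrt n}N_k^5\leq18n+2\sqrt n.\qedhere
\]
\end{proof}

\subsection{Divisor sums and M\"obius inversion}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{transposition}, it suffices to compute $\chi*x$ on $\{1,\ldots,n\}$, where $\chi$ is either the constant function $1$ or $\mu$. For $r\geq2$, let $\chi_r$ agree with $\chi$ on the integers having no prime factor below $r^2$ and vanish elsewhere. Let $\psi_r$ agree with $\chi$ on the integers $q>1$ whose prime factors all lie in $I_r$ and vanish elsewhere. Since $\chi$ is multiplicative, $\chi_r=\chi_{r+1}+\psi_r*\chi_{r+1}$. Telescoping shows that for $t\geq2$ and $m\leq n$,
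\begin{equation}\label{telescope}
(\chi_t*x)(m)=x(m)+\sum_{t\leq r\leq\sqrt n}\ \sum_{q|m}\psi_r(q)\,g_r(m/q),
\qquad g_r=\chi_{r+1}*x.
\end{equation}
The function $\psi_r$ vanishes below $r^2$, so $g_r$ is needed only up to $n/r^2$.

Let $T(n)$ be the maximum, over $t\geq2$, of the least number of steps needed to compute $\chi_t*x$ on $\{1,\ldots,n\}$. The required values of $g_r$ cost at most $T(\lfloor n/r^2\rfloor)$ steps. The nonzero terms of~\eqref{telescope} with $q$ prime all have the same coefficient, $1$ or $-1$. By Lemma~\ref{primesums}, applied with $g_r=0$ for $r<t$, they can be summed in $\mathcal O(n)$ steps. The nonzero terms with $q$ composite have coefficients $\pm1$, and by~\eqref{rho} their number, over all $m\leq n$, is at most
\[
n\sum_{r\geq2}\sum_{i\geq2}\rho_r^i\leq n\sum_{r\geq2}\frac1{r(r-1)}=n.
\]
These are added one at a time. Thus there is an absolute constant $c$ such that
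\begin{equation}\label{recurrence}
T(n)\leq cn+\sum_{2\leq r\leq\sqrt n}T(\lfloor n/r^2\rfloor).
\end{equation}
Since $\sum_{r\geq2}r^{-2}<2/3$, induction gives $T(n)\leq3cn$.

It remains to include the primes $2$ and $3$. Start from $z=\chi_2*x$ and treat $p=2,3$ in turn. If $\chi=1$, perform $z(m)\leftarrow z(m)+z(m/p)$ for the multiples $m\leq n$ of $p$ in increasing order. If $\chi=\mu$, perform $z(m)\leftarrow z(m)-z(m/p)$ in decreasing order. Each pass convolves $z$ with the restriction of $\chi$ to the powers of $p$, and the two passes together take fewer than $n$ steps.
\end{proof}

No extra work is hidden in finding the programs.

\begin{proposition}\label{uniform}
The programs of Theorem~\ref{main} can be generated in time $\mathcal O(n)$ on a unit-cost random access machine with words of $\mathcal O(\ln n)$ bits.
\end{proposition}

\begin{proof}
Transposition takes one pass over a program. It is therefore enough to generate the nonrecursive part of~\eqref{telescope} in time $\mathcal O(n)$, for then the running time satisfies a recurrence of the form~\eqref{recurrence}. A linear sieve~\cite{GM} finds the least prime factor of every integer up to $4n$ in time $\mathcal O(n)$. One scan of this table gives the blocks, the cells, the greatest prime factors, and the values of $\mu$, and hence all nonzero values $\psi_r(q)$ with $q\leq n$. The table also factors an integer in constant time per prime factor.

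For each $a\in\{1,\ldots,5\}$, run through $m=1,\ldots,n$, skipping members of boxes already listed. Factor each remaining $m$, and if its $a$th chain has length $k\geq1$, list the points and lines of $B(m)$ in time $\mathcal O(\#B(m))$. The five chains of $m$ contain at most $5k+4$ primes, which is $\mathcal O(\#B(m))$ for $k\geq1$ and $\mathcal O(1)$ for $k=0$. The prime factors outside the chains, counted with multiplicity, number $\mathcal O(n)$ over all $m\leq n$. This follows from the proof of Lemma~\ref{primesums} and the convergence of $\sum_p\sum_{i\geq2}p^{-i}$. These factors are the same for all members of a box, so the scan also yields the pairs that were set aside, and it takes time $\mathcal O(n)$.

Finally, for each $k\geq2$ with $N_k^5\leq\sqrt n$, generate the graph and the instructions for one batch. The time needed is $N_k^4$ times a polynomial in $16^k$, which is $\mathcal O(N_k^5)$. Every other batch of $k$-boxes uses a relabeled copy of the same instructions.
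\end{proof}

Theorem~\ref{main} extends from $1$ and $\mu$ to all multiplicative functions once scalar multiplications are allowed.

\begin{corollary}
For every multiplicative function $h\colon\mathbb Z_+\to\mathbb C$, the map $x\mapsto h*x$ on $\{1,\ldots,n\}$ is computed by an arithmetic program with $\mathcal O(n)$ steps.
\end{corollary}

\begin{proof}
Choose completely multiplicative functions $\alpha$ and $\beta$ without zeros such that $\alpha(p)+\beta(p)=h(p)$ for all $p$. Then $h=\alpha*\beta*\gamma$, where $\gamma$ is multiplicative and vanishes at the primes. The reciprocals of the integers in the support of $\gamma$ sum to at most $\prod_p(1+p^{-2}+p^{-3}+\cdots)<\infty$, so direct convolution with $\gamma$ takes $\mathcal O(n)$ steps. The other two factors are covered by Theorem~\ref{main}, because $\alpha*x=\alpha\cdot(1*(x/\alpha))$ with pointwise multiplication and division, and similarly for $\beta$.
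\end{proof}

\section{Contraction of GCD tensors}\label{smith}

\subsection{Matching upper and lower bounds}

\begin{theorem}\label{tensor}
Let $n,d\geq2$, and let $A$ be the order $d$ GCD tensor on $\{1,\ldots,n\}$ with respect to any $f$. Then $Ax^d$, $Ax^{d-1}$, and $(Ax^{d-2})v$ can be computed from the vectors $x$ and $v$ by an arithmetic program with $\mathcal O(n\ln d)$ steps. If $D_k\neq0$ for all $k\leq n$, then every arithmetic program for $x\mapsto Ax^{d-1}$ has at least
\[
\max\{n-1,\ n\log_2(d-1)\}
\]
steps. In particular, the complexity of this map is $\Theta(n\ln d)$ for the Smith tensor.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, the products with $E$ and $E^\top$ in~\eqref{contractions} take $\mathcal O(n)$ steps. The componentwise powers take $\mathcal O(n\ln d)$ steps by repeated squaring, and everything else takes $\mathcal O(n)$ steps.

Suppose that $D$ is nonsingular. The first component of $Ax^{d-1}$ is $D_1(x_1+\cdots+x_n)^{d-1}$. It depends on all $n$ inputs and so requires at least $n-1$ steps. Next, let $b=ED(1,\ldots,1)^\top$. By~\eqref{contractions}, the equation $Ax^{d-1}=b$ holds exactly when every component of $y=E^\top x$ satisfies $y_k^{d-1}=1$. Since $E$ is invertible, there are exactly $(d-1)^n$ solutions $x\in\mathbb C^n$, and Theorem~\ref{degree} gives the second bound.
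\end{proof}

\emph{Remark.} If $D$ is nonsingular, the complex solutions of $Ax^{d-1}=b$ are the vectors $x=(E^{-1})^\top(D^{-1}E^{-1}b)^{[1/(d-1)]}$, with any choice of roots. Each can be found with $\mathcal O(n)$ arithmetic steps and $n$ root extractions. For $d=2$, the Smith matrix and its inverse can thus be applied in $\mathcal O(n)$ arithmetic steps. The same holds for the LCM matrix on $\{1,\ldots,n\}$, because ${\rm lcm}(i,j)=ij/\gcd(i,j)$ and the function $f(m)=1/m$ has $D_k=k^{-1}\prod_{p|k}(1-p)\neq0$.

\subsection{Limits of sparse TT cores and of the sieve}
We finish by showing that the two earlier approaches are already optimal in their own terms.

\begin{proposition}\label{ttlower}
In any TT decomposition of the Smith tensor of dimension $n$ and order $d\geq3$, whatever its compression ranks, every interior core has at least $\sum_{i\leq n}\sigma_0(i)$ nonzero elements. The decomposition of~\cite{HIK} attains this bound.
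\end{proposition}

\begin{proof}
Fix $1<k<d$ and $i\leq n$. For divisors $a$ and $b$ of $i$, we have
\[
\gcd(a,b)=\big(G_1(a)\cdots G_{k-1}(a)\big)\,G_k(i)\,\big(G_{k+1}(b)\cdots G_d(b)\big).
\]
The matrix $(\gcd(a,b))_{a,b|i}$ has determinant $\prod_{a|i}\phi(a)\neq0$ by Smith's formula~\cite{Smith}. Hence $G_k(i)$ has rank at least $\sigma_0(i)$, and so it has at least $\sigma_0(i)$ nonzero elements. Summing over $i$ gives the claim.
\end{proof}

The next statement is the bound of Kennes for lattices, adapted to the poset $(\{1,\ldots,n\},|)$. We include the proof for completeness.

\begin{proposition}[cf.~\cite{Kennes}]\label{monotone}
The least number of steps in an additive program for $E$ that uses no subtraction is $\sum_{p\leq n}\lfloor n/p\rfloor=n\ln\ln n+\mathcal O(n)$.
\end{proposition}

\begin{proof}
The upper bound is attained by performing the pass $z(m)\leftarrow z(m)+z(m/p)$ for every prime $p\leq n$. For the lower bound, we may assume that the constant $0$ is not used. Label each input and each step by the least common multiple of the indices of the inputs that occur in it. The label of an operand divides the label of the result.

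Let $m>1$ have $t$ distinct prime factors, and suppose that the $m$th output depends on $s$ steps with label $m$, itself included. At least $s-1$ of their $2s$ operands are among these $s$ steps, so at most $s+1$ come from outside. One of the latter is $x_m$. For each $p|m$, the input $x_{m/p}$ enters through an outside operand whose label is a multiple of $m/p$ and a proper divisor of $m$, and hence equals $m/p$. Thus $s+1\geq t+1$. Summing over $m$ and using~\eqref{mertens} completes the proof.
\end{proof}

\section{Conclusions and future prospects}

For fixed order, the cost of contracting the Smith tensor falls from order $n\ln n$ with the sparse TT cores of~\cite{HIK}, and order $n\ln\ln n$ with the sieve, to order $n$. For all $n,d\geq2$ the complexity is $\Theta(n\ln d)$, so only a constant factor remains to be gained. Theorem~\ref{main} and Proposition~\ref{monotone} also determine the benefit of subtraction for the divisibility matrix: it is a factor of order $\ln\ln n$.

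These results count exact operations, and we make no claim about practical speed or numerical stability. The parameters were chosen to keep the proofs short, and boxes with $k\geq2$ do not occur at all for $n<2^{2560}$. It would be interesting to know the smallest $n$ for which subtraction saves an operation, and whether $L(E)/n$ converges. The proof also relies on the fact that a large prime factor can be exchanged for many nearby primes with little change in the size of an integer. We do not know which other factor closed sets admit M\"obius inversion in a linear number of steps.

\end{document}
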